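# From Spectral to Global Rates: A Tight Analysis of Gradient-Based Methods in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The local behaviour of gradient-based methods in a differentiable game is read from the spectrum of the Jacobian. Global guarantees rely instead on strong monotonicity or on an error bound, and can be much weaker. We determine how much of the spectral rate survives globally in Lipschitz monotone games.

If extragradient (EG) halves the error in $N$ steps on every linearization of the game, then it does so in $O(N^{3/2})$ steps on the game itself, from any initialization and in any dimension. The same law holds for every averaged fixed-point iteration, and the exponent $3/2$ is optimal. More precisely, we identify the worst-case rate of EG, optimistic gradient and proximal point up to a universal constant. It is a sum of four terms, two of which are new. For the gradient flow the law is cubic, which is a sharp nonlinear version of the Gearhart–Prüss theorem. The upper bounds come from a mean value theorem that matches many secants with a single Jacobian. The lower bounds use convex integration.

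## 1 Introduction

Gradient-based methods for games are usually designed and compared on linearizations. One freezes the Jacobian of the vector field $v$ of the game and locates its eigenvalues. This is precise, but it only describes a neighborhood of the equilibrium, whose size depends on the regularity of the Jacobian.

Azizian et al. (2020a) gave both a spectral and a global analysis of the extragradient method (EG). With step size $\eta$, their spectral rate is of order $\eta\min\Re\lambda+\eta^2\min|\lambda|^2$, where $\lambda$ ranges over the eigenvalues. Their global rate is of order $\eta\mu+\eta^2\gamma^2$, where $\mu$ is the strong monotonicity constant and $\gamma$ bounds the singular values of the Jacobian from below.

As they observed, the second rate can be far worse than the first. The constant $\mu$ vanishes as soon as one direction has no curvature. The real parts of the eigenvalues need not vanish, because the interaction between the players can rotate flat directions into curved ones. This mechanism is missing from the general global theory.

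We ask what is implied globally by good spectral behaviour *at every point*. Without monotonicity, not even convergence is implied: this is the failure of the Markus–Yamabe conjecture. For monotone games we give a quantitative and tight answer. It is expressed through the *margin* $\psi$, a lower bound on $\sigma_{\min}(\nabla v(\omega)-isI)$ over all points $\omega$ and real frequencies $s$. For normal Jacobians, the margin is $\min\Re\lambda$. Our contributions are the following.

- In §4 we prove a mean value theorem for nonexpansive maps. One Jacobian reproduces $m$ prescribed secants, up to an error controlled by how much the map contracts them.
- In §5 we derive dimension-free global rates from the margin, with no continuity assumption on the Jacobian (Table 1). In particular, the gradient method (GD) with a small step converges globally and linearly whenever $\psi>0$.
- In §6 we show that the rates in Table 1 are optimal for Lipschitz monotone fields. We also show that a polynomial loss, with a smaller exponent, is unavoidable for $C^\infty$ fields.

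| | Affine games | Nonlinear games, known | Nonlinear games, this work |
|---|---|---|---|
| EG, optimistic gradient, proximal point: rate per step | $\eta\psi+\eta^2\gamma^2$ | $\eta\mu+\eta^2\gamma^2$ | $\eta\mu+\eta^2\gamma^2+(\eta\psi)^{3/2}+\eta\psi^3/L^2$ |
| Gradient flow: rate per unit time | $\psi$ | $\mu$ | $\mu+\psi^3/L^2$ |
| EG, averaged maps: halving time | $N$ | $N^2$ | $N^{3/2}$ |

*Table 1. Guarantees up to universal constants. A rate $r$ means an error $O(e^{-crt})$. The field is $L$-Lipschitz, and $N$ bounds the halving time of the linearizations. The last column is tight.*

## 2 Related Work

**Spectral analyses of games.** The eigenvalues of the Jacobian were used by Mescheder et al. (2017) and Gidel et al. (2019) to study GD, and by Azizian et al. (2020a,b) to study EG and momentum. Wang and Chizat (2023) showed that curvature in only some directions generically suffices for GD to converge. These spectral guarantees are local for nonlinear games.

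**Global linear rates.** General results use strong monotonicity, an error bound (Tseng, 1995), or both (Azizian et al., 2020a). The error bound argument extends to averaged maps (Liang et al., 2016) and gives the entry $N^2$ of Table 1. Further results exploit a specific structure, such as bilinear coupling (Du and Hu, 2019). Restarting an anchored method (Yoon and Ryu, 2021) halves the error in $O(L/\gamma)$ steps. Our lower bounds concern the standard methods and are not oracle lower bounds.

**Stability from frozen Jacobians.** The conjecture of Markus and Yamabe (1960) is false in dimension three and higher (Cima et al., 1997). For monotone dynamics, qualitative results are known: the flow is affine on limit sets (Dafermos and Slemrod, 1973; Holding and Lestas, 2021), so local stability excludes cycles. This gives no rate. For *linear* semigroups, the Gearhart–Prüss theorem (Prüss, 1984) turns a resolvent bound into exponential decay, and Wei (2021) obtained the sharp rate $\psi$ in the monotone case. We are not aware of an earlier nonlinear counterpart.

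Notation is collected in §A, and the remaining appendices contain the proofs. Throughout, $c$ and $C$ are positive universal constants.

## 3 Background and motivation

### 3.1 Monotone games

The vector field $v:\mathbb R^d\to\mathbb R^d$ of a game stacks the gradient of each player's loss with respect to that player's parameters. We assume that $v$ is $L$-Lipschitz and that, for some $\mu\ge0$,
$$\langle v(\omega)-v(\omega'),\omega-\omega'\rangle\ge\mu\|\omega-\omega'\|^2 .$$
The Nash equilibria are then the zeros $\omega^*$ of $v$. The Jacobian $J=\nabla v(\omega)$ exists almost everywhere (a.e.) and is *accretive*: $\Re\,u^*Ju\ge0$ for all $u\in\mathbb C^d$.

### 3.2 Methods and convergence analysis

Besides the gradient flow $\dot\omega=-v(\omega)$, we consider iterations
$$\omega_{t+1}=\omega_t-\eta v(\omega_t'),\qquad \omega'_{-1}:=\omega_0. \tag{1}$$
GD uses $\omega_t'=\omega_t$ and EG uses $\omega'_t=\omega_t-\eta v(\omega_t)$. Optimistic gradient (OG) uses $\omega'_t=\omega_t-\eta v(\omega'_{t-1})$, and proximal point (PP) uses $\omega'_t=\omega_{t+1}$. We treat the last three together, through a variant of the relative error condition of Solodov and Svaiter (1999).

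**Definition 1.** The iteration (1) is an *extrapolation method* if, for all $t\geq 0$,
$$4\|\omega_{t+1}-\omega_t'\|^2\le\|\omega_t'-\omega_t\|^2+\|\omega_t-\omega'_{t-1}\|^2 .$$

For $\eta\le1/(4L)$ this includes EG, OG and PP (see §B). The *halving time* of a method is the least $t$ such that $\|\omega_t-\omega^*\|\le\frac12\|\omega_0-\omega^*\|$ for every $\omega_0$.

### 3.3 The margin of a game

**Definition 2.** A matrix $J$ has *margin $\psi$ on the band $\theta$* if $\sigma_{\min}(J-isI)\ge\psi$ for all $s\in[-\theta,\theta]$. It has *margin $\psi$* if this holds for all real $s$. A field has either property if its Jacobian has it a.e.

Strong monotonicity gives margin $\mu$, and the frequency $s=0$ gives the singular value bound. For $0\le\mu\le\psi\le\gamma\le L$ with $\psi>0$, let $\mathcal V(\mu,\psi,\gamma,L)$ be the class of $\mu$-strongly monotone, $L$-Lipschitz fields, in any dimension, with margin $\psi$ and $\sigma_{\min}(\nabla v)\ge\gamma$ a.e.

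**Lemma 1.**

*(i) If $v$ is monotone and Lipschitz with $\sigma_{\min}(\nabla v)\ge\gamma>0$ a.e., then $v$ has a unique zero, and $\|v(\omega)\|\ge\gamma\|\omega-\omega^*\|$ for all $\omega$.*

*(ii) If the eigenvalues of an accretive $d\times d$ matrix have real parts at least $\alpha>0$, then it has margin $\alpha/(2d)$. If it is also normal, it has margin $\alpha$.*

The next two examples have a positive margin even when $\mu=0$.

**Example 1 (One strongly convex player).** Consider $\min_x\max_yf(x,y)$, where $f$ is $C^2$, $\mu_1$-strongly convex in $x$ and concave in $y$. If $\sigma_{\min}(\nabla v)\ge\gamma$, the game has margin $\min(\mu_1/4,\gamma/3)$. No bilinearity or commutation assumption is needed.

**Example 2 (Partial curvature).** Let $v(\omega)=K\omega+\delta G(\omega)$, where $K$ is skew-symmetric with simple eigenvalues at mutual distances at least $\Delta$, and $G$ is monotone and $2$-Lipschitz. Suppose that $\Re\,f^*\nabla G(\omega)f\ge\nu>0$ a.e. for each unit eigenvector $f$ of $K$. If $0<\delta\le\nu\Delta/100$, then $v$ has margin $\delta\nu/2$. The flat directions may change from point to point.

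## 4 A mean value theorem for several points

A spectral argument uses one matrix along a whole stretch of trajectory. The usual mean value formula gives a different matrix for each secant, and that matrix is only an average of Jacobians. The following result removes both obstacles.

For a nonexpansive map $R$, define the *defect*
$$D(a,b)=\|a-b\|^2-\|R(a)-R(b)\|^2\ge0 .$$
We allow random points, in order to apply the theorem to local averages of a trajectory.

**Theorem 1.** *Let $R:\mathbb R^d\to\mathbb R^d$ be nonexpansive with $R(0)=0$, and let $\mathcal A$ be a closed set containing $\nabla R$ a.e. Let $Z_1,\dots,Z_m$ be bounded random vectors, let $(Z_j')$ be an independent copy of this family, and set*
$$\Delta=\frac1m\sum_i\mathbb E D(Z_i,0)+\frac1{m^2}\sum_{i,j}\mathbb E D(Z_i,Z_j').$$
*Then there is $A\in\mathcal A$ such that*
$$\sum_{i=1}^m\|A\,\mathbb EZ_i-\mathbb ER(Z_i)\|\le18\,m^{3/2}\sqrt\Delta .$$

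Along an orbit of $R$, the defects telescope. So most stretches of a slowly converging orbit are close to orbits of a single Jacobian. This already gives a local-to-global principle.

**Corollary 1.** *If $F:\mathbb R^d\to\mathbb R^d$ is nonexpansive and $\|\nabla F(\omega)^N\|\le\frac12$ a.e., then $F$ has a unique fixed point, and the iteration $\omega_{t+1}=F(\omega_t)$ has halving time at most $CN^3$.*

## 5 Global convergence rates

### 5.1 Extrapolation methods and the gradient method

**Theorem 2.** *Let $v\in\mathcal V(\mu,\psi,\gamma,L)$ and $0<\eta\le1/(4L)$. Every extrapolation method satisfies*
$$\|\omega_t-\omega^*\|\le2e^{-crt}\|\omega_0-\omega^*\|,\qquad r=\eta\mu+\eta^2\gamma^2+(\eta\psi)^{3/2}+\frac{\eta\psi^3}{L^2}. \tag{2}$$
*If $v$ is affine, one may take $r=\eta\psi+\eta^2\gamma^2$.*

**Theorem 3.** *Let $v\in\mathcal V(\mu,\psi,\gamma,L)$. The gradient flow satisfies*
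$$\|\omega(\tau)-\omega^*\|\le2e^{-c(\mu+\psi^3/L^2)\tau}\|\omega(0)-\omega^*\|.$$
*For $0<\eta\le c\psi^3/L^4$, GD satisfies $\|\omega_t-\omega^*\|\le4e^{-c\eta\psi^3t/L^2}\|\omega_0-\omega^*\|$.*

**Interpretation of the new terms.** The game dissipates oscillations of frequency at most $\theta$ at a rate $\psi^3/\theta^2$ per unit time. The extrapolation dissipates faster ones at a rate $\eta\theta^2$. Balancing the two gives the third term of (2), and the choice $\theta\approx L$ gives the fourth.

**Comparison with known rates.** The first two terms of (2) are those of Azizian et al. (2020a). At $\eta=1/(4L)$, the third dominates them when $\psi^3\gg\max(\mu^2L,\gamma^4/L)$. Combined with Lemma 1(ii), Theorem 3 is a quantitative Markus–Yamabe theorem for monotone fields: a uniform bound on the eigenvalues alone yields a global rate, at a polynomial cost in the dimension.

### 5.2 The three-halves law

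The result can be stated without reference to the margin. Recall that $F$ is *$\alpha$-averaged* if $F=(1-\alpha)\mathrm{Id}+\alpha R$ with $R$ nonexpansive and $0<\alpha<1$.

**Theorem 4.**

*(i) Let $v$ be monotone and $L$-Lipschitz, and let $0<\eta\le1/(4L)$. If $\|(I-\eta J+\eta^2J^2)^N\|\le\frac12$ for $J=\nabla v(\omega)$ and a.e. $\omega$, then $v$ has a unique zero and EG has halving time at most $CN^{3/2}$.*

*(ii) If $F:\mathbb R^d\to\mathbb R^d$ is $\alpha$-averaged and $\|\nabla F(\omega)^N\|\le\frac12$ a.e., then $F$ has a unique fixed point and its iteration has halving time at most $CN^{3/2}/(1-\alpha)$.*

Part (ii) covers forward–backward and Douglas–Rachford splitting, and hence constrained problems. For a piecewise affine map, the hypothesis only has to be checked on each piece separately.

For $C^1$ fields, the hypothesis of (i) is also necessary for a guarantee that is stable under linear perturbations of the losses. Indeed, every point $\omega$ is the equilibrium of the perturbed field $v-v(\omega)$. If $N$ is the least integer satisfying the hypothesis, the worst halving time over these perturbations therefore lies between $N$ and $CN^{3/2}$.

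## 6 Lower bounds

**Theorem 5.** *Let $0\le\mu\le\psi\le\gamma\le L/C$ with $\psi>0$, and let $0<\eta\le1/(4L)$. There are $v\in\mathcal V(\mu,\psi,\gamma,L)$ and $\omega_0$ such that every extrapolation method satisfies*
$$\|\omega_t-\omega^*\|>\tfrac12\|\omega_0-\omega^*\|\qquad\text{for all }t\le c/r,$$
*with $r$ as in (2). The class also contains a field whose gradient flow has halving time at least $c/(\mu+\psi^3/L^2)$.*

**Corollary 2.** *For every sufficiently large $N$, the bounds of Theorem 4(i), and of Theorem 4(ii) with $\alpha=\frac12$, are attained up to a universal constant.*

**The construction.** It combines two effects. First, we damp a travelling wave with strength $\varepsilon^2$, using a nonlinearity that saturates on large coordinates. Every Fourier mode of every linearization feels this damping. A localized wave packet only feels a fraction $\varepsilon$ of it, so the packet survives for a time $\varepsilon^{-3}$.

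Second, we add a uniformly tiny perturbation whose Jacobian couples each Fourier mode to a resonator tuned to its frequency. This raises the margin from $\varepsilon^2$ to $\varepsilon$ and barely changes the trajectories.

The second effect produces fields that are Lipschitz but not $C^1$. The first one alone gives smooth examples.

**Proposition 1.** *Let $0<\psi\le L/C$. The class $\mathcal V(0,\psi,\psi,L)$ contains a $C^\infty$ field on which EG with $\eta=1/(4L)$ has halving time at least $c(L/\psi)^{4/3}$. It also contains a $C^\infty$ field whose flow has halving time at least $cL/\psi^2$.*

## 7 Conclusion

In a monotone game, a spectral guarantee that holds uniformly at every point is a global guarantee. Its price is the power $3/2$ for extrapolation methods and averaged maps, and the power $3$ for the gradient flow. Both exponents are exact for Lipschitz fields. For continuously differentiable fields, our results place them in $[4/3,3/2]$ and $[2,3]$, and the exact values remain open. Our hard instances are general-sum, so better exponents may also hold for zero-sum games.

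## A Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ for the $L^2$ norm of a function. The conjugate transpose of $u$ is $u^*$. A contraction is a matrix of norm at most one. A scalar added to a matrix stands for a multiple of the identity. The Fourier transform is $\hat y(s)=\int y(\tau)e^{-is\tau}d\tau$, with a sum in place of the integral for sequences. The constants $c,C$ may change from line to line. We translate so that $\omega^*=0$ whenever convenient.

## B Complements for §3

Expanding the square shows that, for accretive $J$,
$$\|(J+\beta-is)u\|\ge\|(J-is)u\|\qquad(\beta\ge0,\ s\in\mathbb R). \tag{3}$$
If $M$ is a contraction with $\|M^N\|\le\frac12$, then
$$\sigma_{\min}(M-\zeta)\ge\frac1{2N}\qquad(|\zeta|\ge1). \tag{4}$$
Indeed, for a unit vector $u$ we have $\frac12\le\|(M/\zeta)^Nu-u\|\le N\|(M-\zeta)u\|$.

**Extrapolation methods.** The quantity $\|\omega_{t+1}-\omega'_t\|$ is zero for PP. It is at most $\frac14\|\omega_t'-\omega_t\|$ for EG, and at most $\frac14\|\omega'_t-\omega'_{t-1}\|$ for OG. Each bound implies Definition 1.

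**Proof of Lemma 1.** (i) For $\beta>0$, the map $v_\beta=v+\beta\,\mathrm{Id}$ is a bi-Lipschitz bijection (Minty, 1962), so it preserves null sets. By (3), the Jacobian of its inverse has norm at most $1/\gamma$ a.e. Hence $\|v_\beta(\omega)-v_\beta(\omega')\|\ge\gamma\|\omega-\omega'\|$. In particular, the zero of $v_\beta$ has norm at most $\|v(0)\|/\gamma$. Let $\beta\to0$ along a sequence for which these zeros converge.

(ii) The normal case is immediate. The general bound is of the type studied by Davies and Simon (2006). The matrix $M=(J-is)^{-1}$ is accretive, with eigenvalues of modulus at most $1/\alpha$. In a Schur basis, positivity of its Hermitian part gives $|M_{jk}|^2\le4\,\Re M_{jj}\,\Re M_{kk}\le4/\alpha^2$ for $j<k$. Its Frobenius norm is therefore at most $2d/\alpha$. ∎

**Example 1.** Let $u=(x,y)$ be a unit vector and $\rho=\|(J-is)u\|$. Then $\mu_1\|x\|^2\le\Re\,u^*Ju\le\rho$. With $\Sigma=\operatorname{diag}(I,-I)$, the matrix $\Sigma J$ is symmetric. The imaginary part of $u^*\Sigma(J-is)u$ thus gives $|s|\,\big|\|y\|^2-\|x\|^2\big|\le\rho$. If $\rho<\mu_1/4$, it follows that $|s|\le2\rho$, and so $\gamma\le\|Ju\|\le3\rho$.

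**Example 2.** Note that $\nu\le2$. Let $u$ be a unit vector with $\rho=\|(J-is)u\|\le\delta$. Then $\|(K-is)u\|\le3\delta$. Hence $u$ is within $\beta=6\delta/\Delta$ of an eigenline of $K$, and
$$\rho\ge\delta\,\Re\,u^*\nabla G\,u\ge\delta(\nu-8\beta)\ge\delta\nu/2 .$$

## C Proofs of §4

**Proof of Theorem 1.** Set $Z_0=0$, $z_i=\mathbb EZ_i$, $\rho_i=\mathbb ER(Z_i)$ and $D_{ij}=\mathbb ED(Z_i,Z_j')$. For $\xi\in[0,1]^m$, define
$$p_i=\frac{1+\xi_i}{4m},\qquad p_0=1-\sum_{i\ge1}p_i\ge\tfrac12,\qquad\bar z=\sum_i p_iz_i,\qquad\bar\rho=\sum_i p_i\rho_i .$$

*Step 1: $R$ is nearly affine at $\bar z$.* We use the quadratic identity behind Kirszbraun's theorem and the inequality of Zarantonello (1971). Let
$$\Xi=R(\bar z)-\bar\rho,\qquad d_i=\mathbb ED(\bar z,Z_i),\qquad b_i=\sum_{j\ge0}p_jD_{ij},\qquad V=\tfrac12\sum_{i\ge0}p_ib_i .$$
The numbers $d_i,b_i$ are nonnegative. Since $p_i\le1/(2m)$ for $i\ge1$, we have $V\le\Delta/2$.

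Apply the bias–variance decomposition to the quadratic form $(a,b)\mapsto\|a\|^2-\|b\|^2$ and to the mixture of the pairs $(Z_j,R(Z_j))$ with weights $p_j$. This gives
$$d_i=b_i-V-\|\Xi\|^2-2\langle\Xi,\bar\rho-\rho_i\rangle\qquad(0\le i\le m).$$
Averaging with the weights $p_i$ yields $\sum_{i\geq0} p_id_i\le V$. Subtracting the case $i=0$ yields $2\langle\Xi,\rho_i\rangle=d_i-d_0-b_i+b_0$. Therefore
$$\sum_{i=1}^m|\langle\Xi,\rho_i\rangle|\le2m\sum_{i\ge0}p_i(d_i+b_i)\le6mV\le3m\Delta. \tag{5}$$

*Step 2: integration by parts.* Let the $\xi_i$ be independent with density $6k$, where $k(t)=t(1-t)$. By Fubini's theorem, there are arbitrarily small vectors $u$ such that $A=\nabla R(\bar z+u)$ exists and belongs to $\mathcal A$ for a.e. $\xi$.

Let $\Xi_u=R(\bar z+u)-\bar\rho$ and $\epsilon_i=Az_i-\rho_i$, so that $\epsilon_i=4m\,\partial_{\xi_i}\Xi_u$. Since $\|Az_i\|\le\|z_i\|$ and $\|z_i\|^2-\|\rho_i\|^2=D_{i0}-\frac12D_{ii}$, we have
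$$\|\epsilon_i\|^2\le D_{i0}-8m\,\partial_{\xi_i}\langle\Xi_u,\rho_i\rangle .$$
For every Lipschitz function $h$, $\mathbb E[k(\xi_i)\partial_{\xi_i}h]=-2\mathbb E[(1-2\xi_i)h]$. Using (5) and $\|\Xi_u-\Xi\|\le\|u\|$, we get
$$\sum_i\mathbb E\big[k(\xi_i)\|\epsilon_i\|^2\big]\le\frac{m\Delta}4+16m\sum_i\mathbb E|\langle\Xi_u,\rho_i\rangle|\le49m^2\Delta+O(\|u\|).$$
As $\mathbb E[1/k(\xi_i)]=6$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_i\|\epsilon_i\|\le\big(294m^3\Delta+O(\|u\|)\big)^{1/2}.$$
The contractions in $\mathcal A$ form a compact set, so letting $u\to0$ concludes. ∎

**Proof of Corollary 1.** By (4) and Lemma 1 applied to $\mathrm{Id}-F$, there is a unique fixed point, say $0$. Apply Theorem 1 to the points $\omega_t,\dots,\omega_{t+N-1}$, obtaining $\Delta_t$ and a contraction $A$ with $\|A^N\|\le\frac12$. Then
$$\|\omega_{t+N}\|\le\|A^N\omega_t\|+18N^{3/2}\sqrt{\Delta_t}.$$
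By telescoping, $\sum_tD(\omega_{t+i},0)\le\|\omega_0\|^2$ and $\sum_tD(\omega_{t+i},\omega_{t+j})\le4\|\omega_0\|^2$. Hence $\sum_t\Delta_t\le5\|\omega_0\|^2$, and some $t\le CN^3$ satisfies $\|\omega_{t+N}\|\le\frac58\|\omega_0\|$. The norms are nonincreasing, so two such periods halve the error. ∎

## D Global convergence proofs

### D.1 A frequency-domain inequality

The next proposition replaces the use of Plancherel's identity in the linear Gearhart–Prüss theorem. It does not involve the Lipschitz constant.

**Proposition 2.** *Let $v$ be monotone and Lipschitz, with $v(0)=0$ and margin $\psi$ on the band $\theta$, where $0<\psi\le\theta$. Let $x,y\in L^2([0,\infty);\mathbb R^d)$ be bounded, with $y$ locally absolutely continuous and $\sup\|y\|\le B$. Set $g=v\circ x$ and $b=x-y$, and suppose that $\dot y=-g$. Then*
$$\|y\|_2^2\le C\left[\frac{\theta^2}{\psi^3}\big(B^2+\|g\|_2\|b\|_2\big)+\frac{\theta^2}{\psi^2}\|b\|_2^2+\frac{\|g\|_2^2}{\theta^2}\right]. \tag{6}$$

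**Proof.** Rescaling $v$ and time, we may assume $\theta=\pi$. Extend all functions by zero to negative times, so that
$$is\,\hat y=y(0)-\hat g. \tag{7}$$

*Step 1: the reflected resolvent.* The map $R=(\mathrm{Id}-v)\circ(\mathrm{Id}+v)^{-1}$ is nonexpansive (Minty, 1962). It sends $z=x+g$ to $\rho=x-g$. Let
$$\zeta(s)=\frac{1+is}{1-is},\qquad q(s)=y(0)+is\,\hat b(s).$$
From (7),
$$\hat z=(1-is)\hat x+q,\qquad\zeta\hat z-\hat\rho=(1+\zeta)q. \tag{8}$$

Almost every Jacobian of $R$ has the form $A=(I-J)(I+J)^{-1}$, where $J$ has margin $\psi$ on the band $\pi$. For such a matrix,
$$(\zeta(s)-A)^{-1}=\tfrac{1-is}2\big[I+(1-is)(J+is)^{-1}\big].$$
We may thus apply Theorem 1 with the closed set $\mathcal A$ of contractions satisfying $\sigma_{\min}(\zeta(s)-A)\ge c\psi$ for $|s|\le\pi$.

For $A\in\mathcal A$ and any vector $u$, we also have
$$\int_{-\pi}^\pi\|(\zeta(s)-A)^{-1}u\|^2ds\le\frac C\psi\|u\|^2. \tag{9}$$
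To see this, write
$$(\zeta-A)^{-1}=\big[I+\psi\zeta(\zeta-A)^{-1}\big]\big((1+\psi)\zeta-A\big)^{-1}.$$
The first factor has norm at most $C$. The map $s\mapsto\zeta(s)$ parametrizes an arc of the unit circle with $|\zeta'|\ge c$. On the whole circle, the Neumann series and Parseval's identity bound the mean square of the second factor applied to $u$ by $\sum_{k\ge1}(1+\psi)^{-2k}\|u\|^2$. This proves (9).

*Step 2: the total defect is bounded.* Let $\mathcal D=B^2+\|g\|_2\|b\|_2$. We claim that, for every real $h$,
$$\int D(z(\tau),0)\,d\tau\le C\mathcal D,\qquad\int D(z(\tau),z(\tau+h))\,d\tau\le C\mathcal D. \tag{10}$$
By symmetry we may take $h>0$. Writing $\delta_hy=y(\cdot+h)-y$, the second integrand equals
$$4\langle\delta_hg,\delta_hy\rangle+4\langle\delta_hg,\delta_hb\rangle .$$
On both $(-h,0)$ and $(0,\infty)$, the first term is the derivative of $-2\|\delta_hy\|^2$, so it contributes at most $10B^2$. The second term contributes at most $16\|g\|_2\|b\|_2$. The first bound in (10) follows in the same way.

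*Step 3: sampling.* Fix a Schwartz probability density $\phi$ with $\hat\phi$ supported in $[-1,1]$. For $j\in\mathbb Z$, let $Z_j=z(j-\tau)$, where $\tau$ has density $\phi$. Put $z_j=\mathbb EZ_j$ and $\rho_j=\mathbb ER(Z_j)$. By the sampling theorem, these two sequences have Fourier transforms $\hat\phi\hat z$ and $\hat\phi\hat\rho$ on $[-\pi,\pi]$. In particular,
$$S:=\sum_j\|z_j\|^2=\|\phi*z\|_2^2<\infty.$$

Let $m$ be an integer, to be chosen below. For each $n\in\mathbb Z$, Theorem 1 applied to $Z_{n+1},\dots,Z_{n+m}$ gives $\Delta_n$ and $A_n\in\mathcal A$.

By Poisson summation, $\sum_n\phi(n-\tau)=1$. Likewise, $\sum_n\phi(n+i-\tau)\phi(n+j-\tau-h)$ does not depend on $\tau$ and is a probability density in $h$. Indeed, the product of two translates of $\phi$ has its spectrum in $[-2,2]$. Hence (10) implies
$$\sum_n\Delta_n\le C\mathcal D. \tag{11}$$

*Step 4: windowed Fourier transforms.* Let $w_j=\sqrt{2/(m+1)}\,\sin\frac{\pi j}{m+1}$ for $1\le j\le m$, and $w_j=0$ otherwise. Then
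$$\sum_j w_j^2=1,\qquad w_j^2\le\frac2m,\qquad\sum_j(w_{j+1}-w_j)^2\le\frac C{m^2}.$$
For $|s|\le\pi$, set $z^{(n)}(s)=\sum_jw_jz_{n+j}e^{-isj}$, and define $\rho^{(n)}$ similarly. We have
$$(\zeta-A_n)z^{(n)}=\big(\zeta z^{(n)}-\rho^{(n)}\big)-\sum_jw_j(A_nz_{n+j}-\rho_{n+j})e^{-isj}.$$
Invert $\zeta-A_n$, and use (9) on each term of the last sum. With Theorem 1, this gives
$$\|z^{(n)}\|_2^2\le\frac C{\psi^2}\|\zeta z^{(n)}-\rho^{(n)}\|_2^2+\frac{Cm^2}\psi\Delta_n. \tag{12}$$

For fixed $s$, consider the sequence $n\mapsto\zeta(s)z^{(n)}(s)-\rho^{(n)}(s)$. By (8), its Fourier transform is
$$s'\mapsto\hat w(s-s')\,\hat\phi(s')\big[(\zeta(s)-\zeta(s'))\hat z(s')+(1+\zeta(s'))q(s')\big].$$
For $|s|\le\pi$ and $|s'|\le1$, we have $|\zeta(s)-\zeta(s')|\le C|e^{i(s-s')}-1|$. Parseval's identity, first in $n$ and then for $w$, yields
$$\sum_n\|\zeta z^{(n)}-\rho^{(n)}\|_2^2\le C\big(S/m^2+B^2+\|b\|_2^2\big).$$
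Also $\sum_n\|z^{(n)}\|_2^2=2\pi S$. Summing (12) over $n$ and using (11), we obtain
$$S\le\frac{CS}{m^2\psi^2}+\frac C{\psi^2}\big(B^2+\|b\|_2^2\big)+\frac{Cm^2}\psi\mathcal D .$$
Take $m=\lceil C'/\psi\rceil$, with $C'$ large enough to absorb the first term. Then
$$S\le C\big(\mathcal D/\psi^3+\|b\|_2^2/\psi^2\big).$$

*Step 5: conclusion.* By (8), $\|\phi*y\|_2^2\le C(S+B^2+\|b\|_2^2)$. By (7) and the bound $|1-\hat\phi(s)|\le C\min(|s|,1)$, we have $\|y-\phi*y\|_2^2\le C(B^2+\|g\|_2^2)$. Since $\psi\le\pi$, these bounds give (6). ∎

### D.2 Discrete trajectories

**Lemma 2.** *Let $v$ be monotone and $L$-Lipschitz with $v(0)=0$, and let $0<\eta\psi\le1$. Suppose that $\omega_{t+1}=\omega_t-\eta v(\omega_t')$ and*
$$\sup_t\|\omega_t\|\le B,\qquad\sum_t\big(\|\omega_{t+1}-\omega_t\|^2+\|\omega_t'-\omega_t\|^2\big)\le B^2 .$$
*Then $\sum_t\|\omega_t\|^2\le CTB^2$ in each of the following cases:*

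*(a) $T=\theta^2/(\eta\psi^3)+1/(\eta\theta)^2$, if $v$ has margin $\psi$ on a band $\theta\ge\psi$;*

*(b) $T=L^2/(\eta\psi^3)$, if $v$ has margin $\psi$;*

*(c) $T=1/(\eta\psi)$, if $v$ is linear with margin $\psi$;*

*(d) $T=1/(\eta\gamma)^2$, if $\sigma_{\min}(\nabla v)\ge\gamma$ a.e. and $0<\eta\gamma\le1$.*

**Proof.** By Lemma 1, $\eta\gamma\|\omega'_t\|\le\|\omega_{t+1}-\omega_t\|$. This gives (d). With $\gamma=\psi$, it also shows that the iterates are square summable in the other cases.

Let $x(\tau)=\omega_t'$ on $[t\eta,(t+1)\eta)$, and let $y$ be the piecewise linear curve with $y(t\eta)=\omega_t$. Then $\dot y=-v(x)$ and, in the notation of Proposition 2,
$$\|g\|_2^2\le B^2/\eta,\qquad\|b\|_2^2\le2\eta B^2,\qquad\eta\sum_t\|\omega_t\|^2\le2\|y\|_2^2+2\eta B^2 .$$
Case (a) now follows from (6).

For (b), take $\theta=C'L$ with $C'$ large. Since $\|g\|_2\le L(\|y\|_2+\|b\|_2)$, the last term of (6) is absorbed by the other terms and the left-hand side.

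For (c), let $v(\omega)=J\omega$ and $\theta=\sqrt{\psi/\eta}\ge\psi$. Equation (7) gives $\hat x=(J+is)^{-1}(y(0)+is\hat b)$. Moreover,
$$(J+is)^{-1}=\big[I+\psi(J+is)^{-1}\big](J+\psi+is)^{-1}.$$
Plancherel's identity for $\tau\mapsto e^{-\tau(J+\psi)}y(0)$ then gives $\int\|(J+is)^{-1}y(0)\|^2ds\le CB^2/\psi$. Thus
$$\int_{|s|\le\theta}\|\hat y\|^2\le C\Big(\frac{B^2}\psi+\frac{\theta^2}{\psi^2}\|b\|_2^2\Big)\le\frac{CB^2}\psi .$$
By (7), the remaining frequencies contribute at most $C(B^2/\theta+\|g\|_2^2/\theta^2)\le CB^2/\psi$. ∎

### D.3 Proofs of §5

We pass from square summability to exponential decay as in Datko (1970).

**Proof of Theorem 2.** Define
$$E_t=\|\omega_t\|^2+\|\omega_t-\omega'_{t-1}\|^2,\qquad S_t=\|\omega'_t-\omega_t\|^2+\|\omega_t-\omega'_{t-1}\|^2 .$$
Expanding (1) and using Definition 1,
$$E_{t+1}=E_t-2\eta\langle v(\omega'_t),\omega_t'\rangle-S_t+2\|\omega_{t+1}-\omega_t'\|^2\le E_t-2\eta\mu\|\omega_t'\|^2-\tfrac12S_t. \tag{13}$$
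Since $\eta\mu\le\frac14$, this implies $E_{t+1}\le(1-\eta\mu)E_t$.

Moreover, $\|\omega_{t+1}-\omega_t\|^2\le\frac52S_t$. So Lemma 2 applies from any time $t_0$, with $B^2=7E_{t_0}$. In case (a), choose $\theta=(\psi^3/\eta)^{1/4}\ge\psi$, which gives $T=2(\eta\psi)^{-3/2}$. Taking the best of (a), (b), (d) and the geometric bound, we get
$$(n+1)E_{t_0+n}\le\sum_{t\ge t_0}E_t\le CE_{t_0}/r .$$
Hence $E_t$ is divided by four every $C/r$ steps, and $E_0=\|\omega_0\|^2$. For affine $v$, use (c) and (d). ∎

**Proof of Theorem 3.** For $0<\beta\le L$, the flow of $v+\beta\,\mathrm{Id}$ is square integrable and has nonincreasing norm. By (3), this field has margin $\psi$. Apply (6) with $x=y$ and $\theta=C'L$, and absorb the last term. This gives
$$\tau\|\omega(\tau)\|^2\le CL^2\psi^{-3}\|\omega(0)\|^2 .$$
Letting $\beta\to0$, the flow of $v$ divides the error by four in time $\tau_0=CL^2/\psi^3$. It also contracts at rate $\mu$, which proves the first claim.

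For GD, let $n=\lceil\tau_0/\eta\rceil$. The condition on $\eta$ ensures $n\eta^2L^2\le\frac14$. Since $\|\omega_{t+1}\|^2\le(1+\eta^2L^2)\|\omega_t\|^2$, we have $\|\omega_t\|\le2\|\omega_0\|$ for $t\le n$. One step differs from the flow at time $\eta$ by at most $\eta^2L^2\|\omega_t\|/2$, and the flow is nonexpansive. The accumulated error after $n$ steps is thus at most $\|\omega_0\|/4$. Hence $\|\omega_n\|\le\|\omega_0\|/2$, and we iterate. ∎

**Proof of Theorem 4.** (i) The matrix $M=I-\eta J+\eta^2J^2$ is a contraction, by (13) applied to the linear field $J$. We have
$$M-(1-i\eta s)=-\eta\big[I-\eta(J+is)\big](J-is)-\eta^2s^2 .$$
Let $\theta=N^{-3/4}/(2\eta)$ and $|s|\le\theta$. By (4), every unit vector $u$ satisfies
$$\frac1{2N}\le2\eta\|(J-is)u\|+\frac1{4N}.$$
So $v$ has margin $\psi=1/(8\eta N)$ on the band $\theta$. Lemma 1 provides the zero, and Lemma 2(a) gives $T\le CN^{3/2}$. We conclude as in Theorem 2.

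(ii) The iteration is (1) with the monotone field $v=\mathrm{Id}-F$, $\eta=1$ and $\omega_t'=\omega_t$. Since $\nabla v-is=(1-is)-\nabla F$, inequality (4) shows that $v$ has margin $1/(2N)$. Averagedness gives
$$\|\omega_{t+1}\|^2\le\|\omega_t\|^2-(1-\alpha)\|\omega_{t+1}-\omega_t\|^2 .$$
Lemma 2(a), with $B^2=\|\omega_0\|^2/(1-\alpha)$ and $\theta=N^{-3/4}$, yields $(t+1)\|\omega_t\|^2\le CN^{3/2}B^2$. ∎

## E Proofs of lower bounds

### E.1 Splitting matrices

A real matrix *splits into* a set if it is the root of a finite binary tree whose leaves lie in that set, and in which the two children of each internal node $M$ have the form $M\pm ab^T$ with $a,b$ real. We use the following special case of a convex integration theorem.

**Theorem 6** (Müller and Šverák, 2003, Thm. 3.1). *Let $\mathcal U$ be a bounded open set of real $d\times d$ matrices, and let $\Omega\subset\mathbb R^d$ be a compact convex polytope with nonempty interior. Let $\bar v$ be an affine map whose matrix splits into $\mathcal U$. For every $\beta>0$, there is a Lipschitz map $v$ on $\Omega$ such that $\nabla v\in\mathcal U$ a.e., $v=\bar v$ on $\partial\Omega$, and $\sup\|v-\bar v\|\le\beta$.*

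The next lemma creates an approximate non-real eigenvalue in *every* leaf of a splitting. Fix $\zeta=(7-24i)/25$, which has modulus one. Coordinates are indexed from $0$, with basis vectors $e_0,e_1,\dots$

**Lemma 3.** *For every $\varepsilon>0$ there is $m$ such that, for $\sigma=\pm1$, the matrix $\sigma e_1e_0^T\in\mathbb R^{m\times m}$ splits into contractions $W$ with the following properties: $We_0=\sigma e_1$, and some $u\in\mathbb C^m$ satisfies*
$$|u_1|=1,\qquad\|u\|\le C,\qquad\|u^*(W-\zeta)\|\le\varepsilon .$$

**Proof.** Call $(W,u)$ a *state* if $W$ is a real partial isometry and the residual $\iota=\zeta u-Wu$ satisfies $W^T\iota=0$. Let $o$ be the projection of $u$ on $\ker W$. Both $\|Wu\|^2+\|\iota\|^2$ and $\|Wu\|^2+\|o\|^2$ equal $\|u\|^2$, so $\|o\|=\|\iota\|$. Also $\zeta W^Tu=u-o$, so $\|u^*(W-\zeta)\|=\|\iota\|$.

Start from $W=\sigma e_1e_0^T$ and $u=e_0+\sigma\bar\zeta e_1$, whose residual is $\zeta e_0$. We describe one round, for a state with $\iota\ne0$. It uses five new coordinates, with basis vectors $b_1,\dots,b_5$, on which $W$ and $u$ are first extended by zero.

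*Step 1: making all phases available.* Choose a real unit vector $n\in\ker W$, along $\Re o$ or $\Im o$, with $|n^Tu|\ge\|\iota\|/\sqrt2$. Split $W$ into $W\pm b_2(n+b_1)^T/\sqrt2$, and add $\pm\bar\zeta(n^Tu)b_2/\sqrt2$ to $u$. This gives states with the same residual, which we again denote by $(W,u)$.

The new kernel contains the orthonormal vectors $(n-b_1)/\sqrt2$ and $b_2$. The components of $u$ along them have ratio $\pm\bar\zeta$ and modulus at least $\|\iota\|/2$. As $\Re\zeta=7/25$, every $\beta\in\mathbb C$ equals $\xi^Tu$ for some real $\xi\in\ker W$ with $\|\xi\|\le3|\beta|/\|\iota\|$.

Choose a real multiple $a_0$ of $\Re\iota$ or $\Im\iota$, with $\|a_0\|\le\frac14$, such that $\alpha_0=a_0^T\iota$ has modulus $\|\iota\|/12$. Then choose $\xi_0$ as above, with $\|\xi_0\|\le\frac14$ and $\xi_0^Tu=-i\alpha_0$. Complete these to unit vectors
$$a=a_0+a_*b_3\in\ker W^T,\qquad\xi=\xi_0+\xi_*b_3\in\ker W,\qquad a_*,\xi_*\ge\sqrt{15}/4 .$$

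*Step 2: reducing the residual in all branches.* Let $\kappa=\pm\kappa_0$, where $\kappa_0$ is a small universal constant, and let $\kappa'=\sqrt{1-\kappa^2}$. Split successively according to the signs of $\kappa$, $\sigma_1$ and $\sigma_2$, to obtain
$$W'=W+(\kappa a+\sigma_1\kappa'b_4)\xi^T+\sigma_2(\kappa'a-\sigma_1\kappa b_4)b_5^T .$$
Each $W'$ is a partial isometry that agrees with $W$ on $(\ker W)^\perp$.

Let $u'=u+t_3b_3+t_4b_4+t_5b_5$, and put
$$\alpha=a^T(\iota+\zeta t_3b_3)=\alpha_0+a_*\zeta t_3,\qquad\beta=\xi^Tu'=-i\alpha_0+\xi_*t_3 .$$
Take $t_5=\sigma_2(\alpha-\kappa\beta)/\kappa'$ and $t_4=\bar\zeta\sigma_1(\kappa'\beta-\sigma_2\kappa t_5)$. The new residual is
$$\iota'=\iota+\zeta t_3b_3-\alpha a+\zeta t_5b_5 .$$
It is orthogonal to the range of $W'$, so $(W',u')$ is a state. Its norm satisfies
$$\|\iota'\|^2-\|\iota\|^2=|t_3|^2+\frac{\kappa^2(|\alpha|^2+|\beta|^2)-2\kappa\,\Re(\bar\alpha\beta)}{1-\kappa^2}.$$

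Let $\lambda=(\xi_*-i\bar\zeta a_*)\alpha_0$. Since $\Re(-i\bar\zeta)=24/25$, we have $|\lambda|^2\ge3|\alpha_0|^2$. Moreover $\Re(\bar\alpha\beta)=\Re(\bar t_3\lambda)+O(|t_3|^2)$. With $t_3=\kappa\lambda$, we find for both signs of $\kappa$ that
$$\|\iota'\|^2-\|\iota\|^2=\kappa^2\big(2|\alpha_0|^2-|\lambda|^2\big)+O\big(|\kappa|^3|\alpha_0|^2\big)\le-\tfrac12\kappa_0^2|\alpha_0|^2 .$$

Thus each round multiplies $\|\iota\|$ by at most a universal factor smaller than one. It leaves $We_0$ and the old entries of $u$ unchanged, and the new entries have norm at most $C\|\iota\|$. Therefore $\|u\|$ stays bounded by a universal constant, and finitely many rounds give $\|\iota\|\le\varepsilon$. ∎

We turn these contractions into accretive matrices by setting
$$\Lambda(W)=\frac1{24}\begin{pmatrix}7I&25I-14W\\-25I&7I\end{pmatrix}.$$
This matrix is within $21/24$ of $25/24$ times an orthogonal matrix. Its singular values thus lie in $[\frac16,\frac{23}{12}]$.

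Let $(W,u)$ be as in Lemma 3. Since $W^Te_1=\sigma e_0$, every real $y=(p,q)$ satisfies
$$y^T\Lambda(W)y\ge\tfrac7{24}\|p-Wq\|^2\ge\tfrac7{24}(p_1-\sigma q_0)^2. \tag{14}$$
Since $25(1+\zeta^2)=14\zeta$, the row vector $\ell^*=(u^*,\zeta u^*)$ satisfies
$$\ell^*(\Lambda(W)-i)=\tfrac7{12}\big(0,\ u^*(\zeta-W)\big),\qquad\text{so}\quad\|\ell^*(\Lambda(W)-i)\|\le\varepsilon. \tag{15}$$

### E.2 The hard instance

**Proposition 3.** *There is $c_0>0$ such that the following holds for every sufficiently small $\varepsilon$ of the form $1/(8k)$, $k\in\mathbb N$. There is a monotone $5$-Lipschitz field $v_\varepsilon$ with $v_\varepsilon(0)=0$, margin $c_0\varepsilon$, and $\sigma_{\min}(\nabla v_\varepsilon)\ge\frac1{10}$ a.e. There is also a smooth curve $\bar\omega$ of constant norm in $[1,3]$, with first and second derivatives bounded by $C$, such that*
$$\langle v_\varepsilon(\omega)+\dot{\bar\omega}(\tau),\ \omega-\bar\omega(\tau)\rangle\ge-C\varepsilon^3\qquad\text{whenever }\|\omega-\bar\omega(\tau)\|\le1. \tag{16}$$

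**Proof.** *Step 1: a wave packet.* Let $n=8k=1/\varepsilon$. For $k<j<3k$, set
$$s_j=\frac{2\pi j}n\in\Big(\frac\pi4,\frac{3\pi}4\Big),\qquad f_j=n^{-1/2}\big(e^{is_jl}\big)_{0\le l<n}.$$
Let $X\subset\mathbb R^n$ be spanned by the real and imaginary parts of the $f_j$. Define a skew-symmetric operator on $X$ by $Kf_j=is_jf_j$. Its eigenvalues are simple and at least $2\pi\varepsilon$ apart.

Consider the modulated Fejér kernel
$$\chi(\tau)=\cos\Big(\frac{\pi\tau}2\Big)\Big|\frac1k\sum_{j=0}^{k-1}e^{2\pi ij\tau/n}\Big|^2,\qquad\bar x(\tau)=\big(\chi(l-\tau)\big)_{0\le l<n}.$$
Then $\bar x(\tau)\in X$ and $\dot{\bar x}=-K\bar x$. Its $\ell_1$ norm is at most $n/k=8$. Its Euclidean norm is constant and lies in $[1,\sqrt8]$, since $|\chi|\le\chi(0)=1$.

*Step 2: a saturating damping.* Let $\Pi$ be the Euclidean projection of $\mathbb R^n$ on the $\ell_1$ ball of radius $8$. Let $\mathrm{shr}$ be coordinatewise soft thresholding at level $32\varepsilon$. With $P_X$ the orthogonal projection on $X$, define
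$$G(x)=x-P_X\,\mathrm{shr}(\Pi x)\qquad(x\in X).$$
This field is odd, monotone and $2$-Lipschitz. It is affine on each of finitely many polyhedra covering $X$.

At most $n/4$ coordinates of $\Pi x$ reach the threshold. So the Jacobian of $\mathrm{shr}\circ\Pi$ is a contraction with at most $n/4$ nonzero rows. All entries of $f_j$ have modulus $n^{-1/2}$. On each piece, the symmetric part $H$ of $\nabla G$ therefore satisfies
$$0\preceq H\preceq2I,\qquad f_j^*Hf_j\ge\tfrac12. \tag{17}$$

Let $a=\Pi x-\mathrm{shr}(\Pi x)$. Its entries are at most $32\varepsilon$ in modulus and have the signs of those of $x$. Since $\bar x$ lies in the $\ell_1$ ball, $\langle x-\Pi x,x-\bar x\rangle\ge0$. Hence
$$\langle G(x),x-\bar x\rangle=\langle x-\Pi x,x-\bar x\rangle+\langle a,x\rangle-\langle a,\bar x\rangle\ge-256\varepsilon. \tag{18}$$

Add one block of variables $y_j\in\mathbb R^{2m}$ for each $j$, with $m$ from Lemma 3. For $\omega=(x,(y_j)_j)$, set
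$$\bar v(\omega)=\Big(Kx+\varepsilon^2G(x),\ \big(s_j\Lambda(0)y_j+\varepsilon y_j\big)_j\Big)+\varepsilon^3\omega,\qquad\bar\omega=(\bar x,0).$$
By (18), $\bar v$ satisfies (16). So does every field within uniform distance $\varepsilon^3$ of $\bar v$.

*Step 3: coupling each mode to a resonator.* Fix an affine piece of $\bar v$. By (17), one of the unit vectors $g_j\in\{\sqrt2\,\Re f_j,\sqrt2\,\Im f_j\}$ satisfies $g_j^THg_j\ge\frac12$. Put $h_j=H^{1/2}g_j$. The $g_j$ are orthonormal and $H^{1/2}\succeq H/\sqrt2$, so
$$\sum_j(h_j^Tx)^2\le x^THx,\qquad|h_j^Tf_j|\ge\tfrac14. \tag{19}$$

Let $P_j$ and $Q_j$ be the basis vectors of the coordinates $p_1$ and $q_0$ in the block $y_j=(p,q)$. For each $j$ in turn, we split the Jacobian of $\bar v$ as follows.

1. Add $\frac12\sigma'\varepsilon P_jh_j^T$, with $\sigma'=\pm1$.
2. Add $-\sigma\big(\frac7{12}s_jP_j+\frac12\sigma'\varepsilon h_j\big)Q_j^T$, with $\sigma=\pm1$. In the diagonal block, this replaces $\Lambda(0)$ by $\Lambda(\sigma e_1e_0^T)$.
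3. Split $\sigma e_1e_0^T$ into the matrices $W_j$ of Lemma 3.

Let $J$ be any leaf. For each $j$, the bound $\frac7{24}s_j\ge\frac15$ gives
$$\varepsilon^2(h_j^Tx)^2+\tfrac12\sigma'\varepsilon(h_j^Tx)(p_1-\sigma q_0)+\tfrac7{24}s_j(p_1-\sigma q_0)^2\ge0 .$$
Together with (14) and (19), this shows that
$$\omega^TJ\omega\ge\varepsilon\|y\|^2+\varepsilon^3\|\omega\|^2. \tag{20}$$
The two blocks of $J$ coupling $x$ and $y$ have norm at most $\varepsilon$. Thus $J$ is within $C\varepsilon$ of $K\oplus\bigoplus_js_j\Lambda(W_j)$, and its singular values lie in $(\frac1{10},5)$ for small $\varepsilon$.

*Step 4: the margin of a leaf.* Let $\lambda\le1/100$ be a small universal constant, and assume $3\varepsilon\le\lambda$. Suppose that a complex unit vector $(x,y)$ satisfies
$$\|(J-is)(x,y)\|\le\lambda^2\varepsilon .$$
Conjugating if necessary, we may take $s\ge0$. By (20), $\|y\|\le\lambda$. The rows corresponding to $x$ then give $\|(K-is)x\|\le3\lambda\varepsilon$.

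Hence $|s-s_j|\le\varepsilon$ for some $j$. By the spacing of the eigenvalues, $x=\alpha f_j+x'$ with $\|x'\|\le\lambda$ and $|\alpha|^2\ge1-2\lambda^2$. From (19), $|h_j^Tx|\ge\frac15$.

The rows corresponding to $y_j$ give
$$\big\|\big(s_j\Lambda(W_j)+\varepsilon+\varepsilon^3-is\big)y_j+\tfrac12\sigma'\varepsilon(h_j^Tx)P_j\big\|\le\lambda^2\varepsilon .$$
Multiply by the row vector $\ell^*$ of (15), for which $\|\ell\|\le C$ and $|\ell^*P_j|=1$. We obtain
$$\frac{\varepsilon}{10}\le C\varepsilon\|y_j\|+C\lambda^2\varepsilon\le C\lambda\varepsilon .$$
This is false for small enough $\lambda$. So every leaf has margin $\lambda^2\varepsilon$.

*Step 5: convex integration.* Let $c_0=\lambda^2/2$. Let $\mathcal U$ be the set of matrices $J$ with positive definite symmetric part, singular values in $(\frac1{10},5)$, and $\min_s\sigma_{\min}(J-is)>c_0\varepsilon$. This set is open and bounded. We have shown that the matrix of each piece of $\bar v$ splits into it.

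Intersect the pieces with a grid of unit cubes, and apply Theorem 6 on each resulting polytope with $\beta=\varepsilon^3/2$. The maps agree on common boundaries and the partition is locally finite. They therefore define a locally Lipschitz field with Jacobian in $\mathcal U$ a.e. This field is monotone and $5$-Lipschitz. Subtracting its value at $0$ gives a field $v_\varepsilon$ within $\varepsilon^3$ of $\bar v$. ∎

### E.3 Proofs of §6

**Proof of Theorem 5.** Let $C_1\ge10$ be a large constant and let $\theta\in[C_1\gamma,L/10]$. Since $\psi\le\gamma$, Proposition 3 applies with some $\varepsilon\in[\psi/(c_0\theta),2\psi/(c_0\theta)]$. By (3), the field
$$v=\theta v_\varepsilon+\mu\,\mathrm{Id}$$
belongs to $\mathcal V(\mu,\psi,\gamma,L)$. It is $6\theta$-Lipschitz and vanishes at $0$. Start from $\omega_0=\bar\omega(0)$.

By (13), $\|\omega_t\|$ and $\|\omega'_t\|$ are at most $C$, so $\|\omega_{t+1}-\omega_t\|\le C\eta\theta$. Let $M=\sup_t\|\omega_t'-\omega_t\|$. Definition 1 gives $\|\omega_{t+1}-\omega'_t\|\le M/\sqrt3$ by induction. Hence $M\le C\eta\theta+M/\sqrt3$, and so $M\le C\eta\theta$.

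The tracking error $\delta_t=\omega_t-\bar\omega(\eta\theta t)$ therefore satisfies
$$\delta_{t+1}=\delta_t-\eta\theta\big(v_\varepsilon(\omega_t)+\dot{\bar\omega}(\eta\theta t)\big)+O(\eta\mu+\eta^2\theta^2).$$
As long as $\|\delta_t\|\le1$, inequality (16) gives
$$\|\delta_{t+1}\|^2\le\|\delta_t\|^2+C\Big(\eta\mu+\eta^2\theta^2+\frac{\eta\psi^3}{\theta^2}\Big). \tag{21}$$

Choose for $\theta$ the point of $[C_1\gamma,L/10]$ closest to $(\psi^3/\eta)^{1/4}$. The increment in (21) is then at most $Cr$. For $t\le c/r$, we get $\|\delta_t\|<\frac12$, and so
$$\|\omega_t\|>\|\omega_0\|-\tfrac12\ge\tfrac12\|\omega_0\|.$$

For the flow, take $\theta=L/10$. The same computation bounds the derivative of $\|\omega(\tau)-\bar\omega(\theta\tau)\|^2$ by $C(\mu+\psi^3/L^2)$. ∎

**Proof of Corollary 2.** Apply Theorem 5 with $\eta=1/(4L)$, $\mu=0$ and $\gamma=\psi=C'L/N$, where $C'$ is a large constant. By the affine case of Theorem 2, both EG and PP halve the error at step $N$ on almost every linearization. On the field itself they need $cN^{3/2}$ steps, because $r\le CN^{-3/2}$. The PP map $(\mathrm{Id}+\eta v)^{-1}$ is $\frac12$-averaged, and its Jacobians are a.e. of the form $(I+\eta J)^{-1}$. It provides the instance for part (ii). ∎

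**Proof of Proposition 1.** Let $\tilde G$ be the convolution of $G$ with a smooth even probability density on $X$, supported in the ball of radius $\varepsilon$. It is odd, monotone and $2$-Lipschitz. It satisfies (17), and it satisfies (18) with $258$ in place of $256$.

By Example 2, the smooth field $K+\frac\varepsilon{40}\tilde G$ on $X$ has margin $c\varepsilon$. It thus has all the properties in Proposition 3, with $\varepsilon^2$ in place of $\varepsilon^3$ in (16). Repeat the proof of Theorem 5 with $\mu=0$ and $\gamma=\psi$. The increment in (21) becomes $C(\eta^2\theta^2+\eta\psi^2/\theta)$. Take $\theta=(\psi^2/\eta)^{1/3}$ for EG, and $\theta=L/10$ for the flow. ∎
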